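\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Tight Two-Rate Analysis of Dynamic Interactive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of mistakes needed to learn a moving target in an undirected graph when feedback is wrong with probability $p$. In the unified model of \citet{GMR}, the target makes at most $B$ moves in $R$ rounds along a transition graph with $n'$ states and degree $\Delta'$. The best known bound is $(\log n'+B\log\Delta'+R\,H(B/R))/C$, where $C=1-H(p)$, and it was claimed to be optimal. We show that it is not. As $R/B\to\infty$, uniformly in $n'$, $\Delta'$ and $B$, the minimax number of mistakes is
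\[
(1+o(1))\min\Big\{R,\ \frac{\log n'+B\log\Delta'}{C}+\frac{R\,H(B/R)}{D}\Big\},
\qquad D=(1-2p)\log\frac{1-p}{p}>4C.
\]
Our algorithm is as fast as the earlier one. For bounded degree we also find the second-order behavior, up to an additive $O(B+\log\log n')$. Finally, for a target that shifts within an unknown set of $k$ out of $n$ concepts, we attain the optimal first-order bound in time $O(n^2)$ per round, where earlier algorithms were exponential in $k$.
\end{abstract}

\section{Introduction}

A system that recommends rankings, clusterings or classifiers learns from the corrections of its users. These corrections are unreliable, and the preferences behind them change. When a recommendation that used to work is rejected, the system has to decide whether anything has changed, and if so, what the user wants now.

Building on the equivalence queries of \citet{Angluin} and on binary search in graphs \citep{EKS}, \citet{EK} represented the candidate concepts as vertices of a graph and a correction as a step toward the target. \citet{EKMS} allowed the target to move $B$ times in $R$ rounds. Their upper and lower bounds differ by a term proportional to $R\,H(B/R)$, the entropy of the times of the moves. \citet{GMR} extended the upper bound to a unified model of movement, and stated a lower bound according to which this entropy must be paid for at the same rate as the entropy of the target's locations.

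We prove that the two entropies have different prices. Locations are learned at rate $C$, the capacity of the noisy feedback. Moves are detected at rate $D$, the divergence between a true and a false confirmation. The ratio $D/C$ always exceeds $4$ and is unbounded as $p\to0$. Section~\ref{s:upper} gives an algorithm that achieves both rates at once, which improves the main theorem of \citet{GMR} and refutes their lower bound. Section~\ref{s:lower} proves matching lower bounds, settling the question left by \citet{EKMS}. Section~\ref{s:shift} gives a polynomial-time optimal algorithm for shifting targets.

Several of our ingredients have a long history. The pair $C,D$ governs variable-length coding with feedback \citep{Burnashev} and appears in lower bounds for static noisy computation \citep{Zhu}. Alternating search with confirmation is the idea of \citet{YI}, and heavy vertices receive separate treatment in static graph search \citep{DTUW}. Our confirmation test is a cumulative-sum test \citep{Page}. The rate $D$ is familiar from change detection \citep{Shiryaev,Lorden} and from passive filtering of a fixed Markov chain with rare transitions \citep{KZ}. In our problem the learner chooses its observations, the number of states is unbounded, and an adversary may move the target in the middle of a search.

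\section{Preliminaries}

Fix $0<p<1/2$. Logarithms are binary, $H$ is the binary entropy, and $\KL(x\|y)$ is the divergence between Bernoulli distributions. Constants in $O(\cdot)$ depend only on $p$ unless we say otherwise. Put
\[
\rho=\frac{1-p}{p},\qquad C=1-H(p),\qquad D=(1-2p)\log\rho .
\]
With $\epsilon=1-2p$ we have $C\ln2=\sum_{j\ge1}\frac{\epsilon^{2j}}{2j(2j-1)}$ and $D\ln2=\sum_{j\ge1}\frac{2\epsilon^{2j}}{2j-1}$. Hence
\begin{equation}\label{e:const}
C\le(1-2p)^2\qquad\text{and}\qquad D>4C.
\end{equation}

\subsection{Static model}

\begin{definition}[Feedback graph and version space \citep{EK}]
The $n$ concepts are the vertices of a known connected undirected graph $G=(V,E,w)$ with positive edge lengths. An answer to a query $q$ is either $q$ itself, called a \emph{confirmation}, or a neighbor $z$ of $q$. The corresponding version spaces are $S(q,q)=\{q\}$ and
\[
S(q,z)=\{v:\dist(q,v)=\dist(q,z)+\dist(z,v)\}.
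\]
An answer is \emph{correct} if its version space contains the target.
\end{definition}

Round $r$ has a noise bit $\xi_r$, which equals $1$ with probability $p$ independently of the past and of the current query and target. If $\xi_r=0$, the adversary gives a correct answer of its choice. If $\xi_r=1$, our upper bounds let it give any answer. In our lower bounds it then gives an incorrect answer, which may be a false confirmation.

A \emph{weighted median} of a distribution $\mu$ on $V$ is a vertex $q$ minimizing $\sum_v\mu(v)\dist(q,v)$.

\begin{lemma}[\citet{EKS}]\label{l:median}
If $q$ is a weighted median of $\mu$ and $z\ne q$, then $\mu(S(q,z))\le1/2$.
\end{lemma}
\begin{proof}
Replacing $q$ by $z$ lowers the distance to each vertex of $S(q,z)$ by $\dist(q,z)$, and raises every other distance by at most that amount.
\end{proof}

\subsection{Dynamic model}

There are now $R$ rounds, and the target $t_r$ moves at most $B$ times, where $1\le B<R$. The learner knows $p$, $B$ and $R$. A round with query $q_r\ne t_r$ is a \emph{mistake}, and $M$ is the number of mistakes. Our upper bounds allow moves that depend on the whole past. Our lower bounds use target sequences drawn before the first round.

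\subsubsection{Unified model and drifting target}

\begin{definition}[Transition graph \citep{GMR}]
The learner knows a digraph $G'$ on a set $V'$ of $n'$ \emph{states}, with out-degrees at most $\Delta'$, where $\Delta'\ge1$, and a map $\phi$ from $V'$ onto $V$. The target is $t_r=\phi(u_r)$ for a hidden state $u_r$. Between rounds the state stays put or \emph{moves} along an arc of $G'$.
\end{definition}

The Drifting Target model of \citet{EKMS} is the case $V'=V$, with degree bound $\Delta$.

\begin{theorem}[{\citet[Theorem 3.1]{GMR}}]\label{t:old}
Let $K=\log n'+B\log\Delta'$. There is an algorithm using time $O(\Delta'n'+\mathrm{poly}(n))$ per round with $\E M\le(K+R\,H(B/R))/C$.
\end{theorem}

For drifting targets this is due to \citet{EKMS}, whose lower bound is $\min\{R,K/C\}$ up to lower-order terms. Theorem 4.2 of \citet{GMR} asserts that Theorem~\ref{t:old} is tight up to $o(K+R\,H(B/R))$, using a path as the feedback graph.

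\subsubsection{Shifting target}

In the Shifting Target model all targets lie in an unknown set of $k$ concepts, and $k$ is known. The algorithms of \citet{EKMS} and \citet{GMR} make at most $(k\log n+(B+1)\log k+R\,H(B/R))/C$ mistakes in expectation. Both keep weights for all $\binom nk$ candidate sets. The lower bound of \citet{EKMS} has main term $(k\log n+(B-2k+1)\log k)/C$.

\section{A two-rate algorithm for the unified model}\label{s:upper}

The algorithm keeps a distribution $\mu$ on states. Let $\bar\mu$ be its image under $\phi$. Let $P$ be the transition matrix that picks a uniformly random out-neighbor in $G'$, staying put if there is none. With $K=\log n'+B\log\Delta'$, the parameters are
\begin{equation}\label{e:param}
\lambda=2+\frac KB,\qquad \eta=\frac{C}{3\lambda},\qquad \beta=1-2^{-\eta/2},\qquad h=\Big\lceil\frac{\log(R/B)}{\log\rho}\Big\rceil .
\end{equation}
Note that $\eta\le C/6$ and $\beta\ge\eta/4$, so $\log(1/\beta)\le\log\lambda+O(1)$.

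The rounds are divided into \emph{stages} of two kinds. A \emph{search} is one round of the likelihood update of \citet{EKMS}, with a transition probability $\beta$ that does not depend on $R$. A \emph{hold} repeats one query until a counter reaches zero. However long a hold lasts, a state loses at most a constant factor of its weight in it. This keeps $\log(R/B)$ out of the weights, where it would have to be recovered at rate $C$.

\begin{algorithm}[ht]
\caption{Search and hold}\label{a:main}
\begin{algorithmic}
\STATE $\mu\gets$ the uniform distribution on $V'$
\WHILE{rounds remain}
 \STATE $q\gets$ a weighted median of $\bar\mu$; \ $m\gets\bar\mu(q)$
 \IF[Search]{$m\le3/4$}
  \STATE query $q$ and receive $z$
  \STATE $\tilde\mu(u)\gets\mu(u)\cdot\dfrac{p+(1-2p)\one[\phi(u)\in S(q,z)]}{p+(1-2p)\bar\mu(S(q,z))}$ for all $u\in V'$
  \STATE $\mu\gets(1-\beta)\tilde\mu+\beta\tilde\mu P$
 \ELSE[Hold]
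  \STATE $c\gets1$; \ $\nu\gets\mu$
  \REPEAT
   \STATE query $q$; \ $c\gets\min\{c+1,h\}$ if $q$ is confirmed, and $c\gets c-1$ otherwise
   \STATE $\nu\gets(\mu+\nu P)/2$
  \UNTIL{$c=0$ or no rounds remain}
  \STATE $\mu(u)\gets2\mu(u)\one[\phi(u)\ne q]+(2m-1)\nu(u)$ for all $u\in V'$
 \ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Since $2(1-m)+(2m-1)=1$, the vector $\mu$ is always a probability distribution.

\begin{theorem}\label{t:main}
In every instance of the unified model, Algorithm~\ref{a:main} satisfies
\[
\E M\le\frac KC+B\max\Big\{\frac{\log(R/B)}{D},\ \frac{\log(2+K/B)}{C}\Big\}+O(B),
\qquad K=\log n'+B\log\Delta'.
\]
Given the distances in $G$, it uses $O(\Delta'n'+n^2)$ arithmetic operations per round and working space $O(n')$.
\end{theorem}

The first entry of the maximum pays for a move during a hold, and the second for a move during a search. The next three lemmas do not depend on how $\mu$ is reset at the end of a stage, so we can use them again in Section~\ref{s:shift}.

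A move between rounds $r$ and $r+1$ is assigned to the stage containing round $r$. Let $M_s,M_h$ count the mistakes, and $B_s,B_h$ the moves, in searches and holds respectively. A hold is \emph{good} if its first query is the target. Let $J$ be the number of holds and $J_0$ the number of good holds. The \emph{gain} of a search is $g=\log(\tilde\mu(u)/\mu(u))$, where $u$ is the true state in that round.

\begin{lemma}\label{l:gain}
In a search with query $q$ and target $t$, conditionally on everything before the noise bit is drawn,
\[
\E[g-\eta]\ge(C-\eta)\one[q\ne t].
\]
\end{lemma}
\begin{proof}
Let $a=p+(1-2p)\max\{m,1/2\}$, so $a\ge1/2$. After a confirmation, the denominator in the update is at most $a$. After any other answer, $\bar\mu(S(q,z))\le\min\{1/2,1-m\}$ by Lemma~\ref{l:median} and because $q\notin S(q,z)$. The denominator is then at most $1-a\le a$.

If $q\ne t$, a correct answer gives $g\ge\log\frac{1-p}{1-a}$, and every answer gives $g\ge\log\frac pa$. Thus $\E g\ge\KL(p\|a)\ge\KL(p\|1/2)=C$.

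If $q=t$, a confirmation gives $g\ge\log\frac{1-p}{a}\ge0$, and every answer gives $g\ge\log\frac p{1-a}$. Since $m\le3/4$, we have $1-p-a\ge(1-2p)/4$. Pinsker's inequality and \eqref{e:const} give
\[
\E g\ge\KL(1-p\|a)\ge\frac{(1-2p)^2}{8\ln2}\ge\frac C6\ge\eta.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:hold}
We have $(1-2p)\E M_h\le\E J+h\,\E B_h$ and $\E J_0\le B+\frac{B+1}{1-2p}$.
\end{lemma}
\begin{proof}
Consider the quantity that equals $c\cdot\one[q\ne t]$ during holds and $0$ otherwise. It starts at $0$ and is never negative. Starting a hold raises it by at most $1$, and a move in a hold raises it by at most $h$. The answer in a mistaken round of a hold lowers it by at least $1-2p$ in conditional expectation. Other answers leave it unchanged. This proves the first inequality.

For the second, follow each good hold until its counter reaches zero, the target moves, or the rounds run out. In all rounds followed, $q=t$. If $c<h$, the conditional expected change of $\rho^{-c}$ is at most zero, because $(1-p)/\rho+p\rho=1$. If $c=h$, it is at most $p(\rho-1)\rho^{-h}=(1-2p)\rho^{-h}$. So the total expected change over the rounds followed is at most $(1-2p)R\rho^{-h}\le(1-2p)B$.

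In each good hold $\rho^{-c}$ starts at $1/\rho$. When we stop following, it equals $1$, except in at most $B+1$ holds, where it is still positive. The total change is therefore at least $(1-1/\rho)J_0-(B+1)$. Finally, $1-1/\rho\ge1-2p$.
\end{proof}

There may be many holds that are not good. The next lemma shows that they pay for themselves if each one gains a bit of potential.

\begin{lemma}\label{l:account}
Let $\gamma\ge0$ and $b\in\{1,2\}$. Suppose that on every run there is a potential $\Phi$, defined between stages, with $\Phi_{\rm start}-\Phi_{\rm end}\le K-B\gamma+2$. Suppose also that a stage with $i$ moves increases $\Phi$ by at most
\begin{align}
&-g+\eta+i\big(\gamma+b\log(1/\beta)\big)&&\text{if it is a search,}\label{e:search}\\
&-1+5\cdot\one[\text{the hold is good}]+i(\gamma+7)&&\text{if it is a hold.}\label{e:hold}
\end{align}
Then $\E M\le K/C+B\max\{\log(R/B)/D,\ b\log\lambda/C\}+O(B)$.
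\end{lemma}
\begin{proof}
Sum over the stages and take expectations. By Lemma~\ref{l:gain} and the bound on $\E J_0$,
\[
(C-\eta)\E M_s+\E J\le K+b\log(1/\beta)\,\E B_s+O(B).
\]
Since $C-\eta\le1-2p$, Lemma~\ref{l:hold} gives $\E M_h\le\frac{\E J}{C-\eta}+\frac{h\,\E B_h}{1-2p}$. Hence
\[
\E M\le\frac{K}{C-\eta}+\frac{b\log(1/\beta)}{C-\eta}\,\E B_s+\frac{h}{1-2p}\,\E B_h+O(B).
\]
By \eqref{e:param}, $\frac1{C-\eta}\le\frac1C(1+\frac1\lambda)$ and $K/\lambda\le B$. So the first term is at most $K/C+O(B)$. The coefficient of $\E B_s$ is at most $b\log\lambda/C+O(1)$, and that of $\E B_h$ is at most $\log(R/B)/D+O(1)$. Now use $B_s+B_h\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We apply Lemma~\ref{l:account} with $\gamma=\log\Delta'$, $b=1$ and $\Phi=-\log\mu(u)$, where $u$ is the current state. This potential starts at $\log n'$ and is nonnegative.

After a search, the true state has weight at least $(1-\beta)\tilde\mu(u)$ if it stayed at $u$, and at least $\beta\tilde\mu(u)/\Delta'$ if it moved from $u$. This gives \eqref{e:search}.

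A hold that is not good and contains no move at least doubles the weight of the true state, as \eqref{e:hold} requires. For the other holds, induction on $j$ shows that after $j$ rounds $\nu\ge2^{-i-1}\mu P^i$ coordinatewise for all $0\le i\le j$. Suppose the state goes from $u$ to $u'$ in $i$ moves. Then $P^i(u,u')\ge(\Delta')^{-i}$. As $2m-1>1/2$, the new weight of $u'$ is at least $2^{-i-2}(\Delta')^{-i}\mu(u)$. So $\Phi$ increases by at most $2+i(\gamma+1)$, which implies \eqref{e:hold} when the hold is good or $i\ge1$.

Each round needs at most one median computation, one multiplication by $P$, and $O(n')$ further operations.
\end{proof}

If $K/C\le R$, then $\lambda\le3R/B$. Thus Theorem~\ref{t:main} recovers Theorem~\ref{t:old} up to $O(B)$ whenever the latter is nontrivial. It applies to all the models that \citet{GMR} encode by transition graphs, including their Shortest Path and $m$-Neighborhood models. We record the basic case.

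\begin{corollary}\label{c:drift}
In the Drifting Target model, if $R/B\ge(2+\log\Delta+\frac1B\log n)^{D/C}$, then
\[
\E M\le\frac{\log n+B\log\Delta}{C}+\frac{B\log(R/B)}{D}+O(B).
\]
\end{corollary}

Since $R\,H(B/R)=B\log(R/B)+O(B)$ and $D>4C$, letting $R\to\infty$ shows that the lower bound in Theorem 4.2 of \citet{GMR} fails on every undirected feedback graph, including the path used in its proof. The reduction given there counts queries. A round in which the learner is right also supplies information, but it is not a mistake.

\section{Mistake lower bounds}\label{s:lower}

For $1\le\Delta'<n'$, let $M^*$ be the largest optimal worst-case expected number of mistakes among instances of the unified model with parameters $n',\Delta',B,R$. Randomized learners are allowed. Throughout, $c_0$ is a sufficiently large constant depending only on $p$.

\begin{theorem}\label{t:minimax}
Let $K=\log n'+B\log\Delta'$.
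\begin{enumerate}
\item[(a)] If $R\ge c_0(K+B)$, then
\[
\Big|M^*-\frac KC-\frac{B\log(R/B)}D\Big|=O\big(B\log(2+K/B)\big).
\]
\item[(b)] As $R/B\to\infty$, uniformly in $n'$, $\Delta'$ and $B$,
\[
M^*=(1+o(1))\min\Big\{R,\ \frac KC+\frac{R\,H(B/R)}D\Big\}.
\]
\item[(c)] If $R\ge c_0(K+B)$, then, with a constant that may also depend on $\Delta'$,
\[
\Big|M^*-\frac KC-B\max\Big\{\frac{\log(R/B)}D,\frac{\log(2+K/B)}C\Big\}\Big|=O(B+\log\log 2n').
\]
\end{enumerate}
\end{theorem}

Each adversary below is a fixed randomized strategy, so we may assume that the learner is deterministic. Where no answer is specified, the adversary gives a fixed correct answer if $\xi_r=0$ and a fixed incorrect one if $\xi_r=1$, depending only on the query and the current target. We need two facts about random walks, proved in Appendix~\ref{s:app}.

\begin{lemma}\label{l:stop}
Let $I_0=0,I_1,\dots$ be a random walk whose increments are independent of the past and have mean $\theta>0$ and variance $v$. Let $X\le L$ be a stopping time, let $a<\theta L$, and let $W\ge0$ be any random variable. Then
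\[
\theta\,\E X\ge a-\E W-\E\big[2^{a-I_X-W};X<L\big]-\frac{vL}{4(\theta L-a)}.
\]
If $a\le\theta L/2$, the last fraction is at most $v/(2\theta)$.
\end{lemma}

\begin{lemma}\label{l:U}
Let $\psi_r=\rho^{2\xi_r-1}$ and
\[
U_j=1+\sum_{1\le i<j}\psi_i\cdots\psi_{j-1}+\sum_{i>j}\psi_j\cdots\psi_{i-1}.
\]
Then $\E\log U_j=O(1)$, uniformly in $j$.
\end{lemma}

\subsection{Paths: moves after long pauses}

Say that a model \emph{offers $(N_0,\dots,N_B)$ choices} if there is a menu of $N_0$ first targets and, after any selections from the first $i$ menus, a menu of $N_i$ concepts for the $i$th move. The menus must exclude the current target, and all resulting sequences must be legal, whenever the moves take place.

\begin{theorem}\label{t:path}
Let $G$ be the path on $\{1,\dots,n\}$. Suppose the model offers $(N_0,\dots,N_B)$ choices, and let $K=\sum_i\log N_i$. Every learner can be forced to have
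\begin{equation}\label{e:short}
\E M\ge\min\{R,K/C\}-O(\sqrt{BR}).
\end{equation}
If $R\ge c_0(K+B)$, it can be forced to have
\begin{equation}\label{e:long}
\E M\ge\frac KC+\frac{B\log(R/B)}D-\frac1C\sum_{i=0}^B\log\log2N_i-O(B).
\end{equation}
\end{theorem}

We bound the costs of locating a target and of detecting a move separately, and then force the learner to pay them in disjoint rounds.

\begin{lemma}[Locating]\label{l:locate}
Let the target $t$ be uniform on $N$ vertices of the path and stay fixed for $L\ge1$ rounds. Let $X$ be the number of these rounds before the first query to $t$. The adversary can ensure that
\[
C\,\E X\ge\min\{\log N,CL\}-O(\sqrt L),
\]
and also that $C\,\E X\ge\log(N/L)-O(1)$ if $L\ge2\log(2N)/C$.
\end{lemma}
\begin{proof}
Put $Y_r=\one[t>q_r]\oplus\xi_r$. Until $t$ is queried, answer $\min\{q_r+1,n\}$ if $Y_r=1$ and $\max\{q_r-1,1\}$ if $Y_r=0$. This answer is correct exactly when $\xi_r=0$. For the analysis we may use this rule in all rounds, since that does not change $X$.

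Let $I$ have increments $\log(2(1-p))$ when $\xi_r=0$ and $\log(2p)$ when $\xi_r=1$. Their mean is $C$. The law of $(t,Y_1,\dots,Y_r)$ has density $2^{I_r}$ with respect to the uniform law. Under the uniform law, $q_{r+1}$ is independent of $t$. Therefore $\E[2^{-I_r};X=r]\le1/N$ for $r<L$, and
\[
\E[2^{a-I_X};X<L]\le1\qquad\text{whenever }a\le\log(N/L).
\]
Apply Lemma~\ref{l:stop} with $W=0$. Take $a=\min\{\log N,CL\}-\log L-\sqrt L$ for the first claim and $a=\log(N/L)$ for the second.
\end{proof}

For detection, let the current target be $s$, and let $z$ be a neighbor of $s$. Choose $\tau$ uniformly from $\{1,\dots,\ell\}$. From round $\tau$ on, the target is some vertex of $S(s,z)$. Before round $\tau$, a query to $s$ is answered by $s$ if $\xi_r=0$ and by $z$ otherwise. From round $\tau$ on, these two answers are exchanged. Put $d=\lceil2\log(2+D\ell)/D\rceil$.

\begin{lemma}[Detecting]\label{l:detect}
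Let $F$ count the queries other than $s$ before round $\tau$. Let $X$ count the consecutive queries to $s$ starting in round $\tau$, capped at $d$. Then $\E[F+X]\ge(\log\ell)/D-O(1)$.
\end{lemma}
\begin{proof}
We may assume $\ell>d$, as otherwise $\ell=O(1)$. Write $\E_j$ for expectation given $\tau=j$. Let $f_r$ be the probability that $q_r\ne s$ when the target never moves. Then
\begin{equation}\label{e:F}
\E F=\frac1\ell\sum_{r<\ell}(\ell-r)f_r.
\end{equation}
For $j\le r$, set $Z_{j,r}=0$ unless $q_j=\dots=q_{r-1}=s$. In that case let $Z_{j,r}$ be the product over these rounds of $\rho$ for each answer $z$ and $1/\rho$ for each answer $s$. In particular $Z_{r,r}=1$. When nonzero, $Z_{j,r}$ is the likelihood ratio of the first $r-1$ rounds under $\tau=j$ against no move. Let $\Lambda_r=\sum_{j\le r}Z_{j,r}$, a version of the statistic of \citet{Shiryaev}. Changing measure gives, for $r<\ell$,
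\begin{equation}\label{e:com}
\sum_{j\le r}\E_j\big[1/\Lambda_r;\ X<d,\ j+X=r\big]\le f_r.
\end{equation}

Fix $j\le\ell-d$, condition on $\tau=j$, and let $I_i=-\log(\psi_j\cdots\psi_{j+i-1})$. This walk has drift $D$. Suppose $X<d$ and put $r=j+X$. Then $Z_{j,r}=2^{I_X}$. Moreover, $Z_{i,r}\le\psi_i\cdots\psi_{j-1}Z_{j,r}$ for $i<j$, and $Z_{i,r}=\psi_j\cdots\psi_{i-1}Z_{j,r}$ for $j<i\le r$. Hence $\Lambda_r\le2^{I_X}U_j$. Also $\ell-r\ge n_j$, where $n_j=\ell-d-j+1$.

Apply Lemma~\ref{l:stop} with $L=d$, $W=\log U_j$ and $a=\log(Dn_j)\le Dd/2$. By Lemma~\ref{l:U},
\[
D\,\E_jX\ge\log n_j-O(1)-D\sum_{r<\ell}(\ell-r)\,\E_j\big[1/\Lambda_r;\ X<d,\ j+X=r\big].
\]
Sum over $j\le\ell-d$, divide by $\ell$, and use \eqref{e:F} and \eqref{e:com}. We obtain
\[
D\,\E[X+F]\ge\frac{\log((\ell-d)!)}{\ell}-O(1)\ge\frac{\log(\ell!)-d\log\ell}{\ell}-O(1)\ge\log\ell-O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:path}]
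For \eqref{e:long}, let $L_i=\lceil2\log(2N_i)/C\rceil$ and $\ell=\lfloor R/(4B)\rfloor$. Phase $0$ has $L_0$ rounds, and phase $i\ge1$ has $\ell+d+L_i$ rounds. For large $c_0$ we have $\sum_iL_i\le R/2$ and $d\le\ell$, so all phases fit. In phase $0$, choose the target uniformly from its menu and apply Lemma~\ref{l:locate}.

In phase $i\ge1$, condition on all earlier phases, and let $s$ be the current target. At least half of the menu lies on one side of $s$. Call this part $A$, and let $z$ be the neighbor of $s$ on that side. Choose $t$ uniformly from $A$, and move to it in an independent uniform round $\tau\le\ell$ of the phase. Answer as in Lemma~\ref{l:detect} through round $\tau+X-1$. The $F+X$ queries counted in that lemma are all mistakes.

None of these answers depends on which element of $A$ was chosen. So at the start of round $\tau+X$, given $\tau$ and the transcript, $t$ is still uniform on $A$. Apply Lemma~\ref{l:locate} to the next $L_i$ rounds. The expected number of mistakes in the phase is at least
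\[
\frac{\log\ell}D+\frac{\log N_i-\log\log2N_i}{C}-O(1).
\]
Summing over the phases proves \eqref{e:long}.

For \eqref{e:short}, assume $K>0$. Let $\alpha=\min\{1,C(R-B-1)/K\}$ and $L_i=1+\lfloor\alpha\log N_i/C\rfloor$, so $\sum_iL_i\le R$. Choose the $i$th target uniformly from its menu and keep it for $L_i$ rounds. By Lemma~\ref{l:locate},
\[
\E M\ge\alpha K/C-O\Big(\sum_i\sqrt{L_i}\Big)\ge\min\{K/C,R-B-1\}-O\big(\sqrt{(B+1)R}\big).\qedhere
\]
\end{proof}

\subsection{Cycles: moves during the search}

The second entry of the maximum in Theorem~\ref{t:main} is also necessary, including its constant. On an even cycle, a jump to the opposite vertex reverses every direction. The times of such jumps therefore act as additional noise.

\begin{theorem}\label{t:cycle}
Let $G$ be the unweighted cycle on $\mathbb Z_n$ with $n$ even, and let the only allowed move be $t\to t+n/2$. If $B\le\frac12\log n$ and $R\ge\lceil3\log n/C\rceil$, every learner can be forced to have
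\[
\E M\ge\frac1C\Big(\log n+B\log\frac{\log n}{B}-\log\log n\Big)-O(B).
\]
\end{theorem}
\begin{proof}
Let $\ell=\lfloor\log n/(2B)\rfloor$ and $L=\lceil3\log n/C\rceil$. Independently, choose $x$ uniformly from $\mathbb Z_n$ and each $\tau_i$ uniformly from $\{(i-1)\ell+1,\dots,i\ell\}$, for $1\le i\le B$. Let $\sigma_r$ be the parity of $|\{i:\tau_i\le r\}|$, and let $t_r=x+\sigma_rn/2$. Let $X$ be the number of rounds before the first query in $\{x,x+n/2\}$, capped at $L$. Then $M\ge X$.

Let $\chi(t,q)=1$ if $t-q\in\{1,\dots,n/2\}$ modulo $n$, and $\chi(t,q)=0$ otherwise. Put $\zeta_r=\sigma_r\oplus\xi_r$ and
\[
Y_r=\chi(t_r,q_r)\oplus\xi_r=\chi(x,q_r)\oplus\zeta_r.
\]
In the first $X$ rounds, answer $q_r+1$ if $Y_r=1$ and $q_r-1$ otherwise. This is correct exactly when $\xi_r=0$. As before, we analyze the process in which this rule is used in all rounds.

Let $\pi_r$ be the probability mass function of $(\zeta_1,\dots,\zeta_r)$. Since $\zeta$ is independent of $x$, the law of $(x,Y_1,\dots,Y_r)$ has density $Z_r=2^r\pi_r(\zeta_1,\dots,\zeta_r)$ with respect to the uniform law. Hence
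\begin{equation}\label{e:cyc}
\E[1/Z_r;X=r]\le2/n\qquad(r<L).
\end{equation}
As $Z_r\le2^r$, this gives $\Pr(X<B\ell)\le2^{B\ell+1}/n\le2/\sqrt n$.

Let $I$ be the walk from the proof of Lemma~\ref{l:locate}, and let $r\ge B\ell$. Expand $\pi_r$ as an average over the $\ell^B$ possible vectors of move times. With $\zeta$ fixed, replacing $\tau_i$ by $\tau_i'$ flips the noise bits $\xi_j$ with $\min\{\tau_i,\tau_i'\}\le j<\max\{\tau_i,\tau_i'\}$. Each flip multiplies the probability by $\psi_j$. The blocks are disjoint, so
\begin{equation}\label{e:Z}
Z_r\le2^{I_r}\ell^{-B}\prod_{i=1}^BU_{\tau_i}.
\end{equation}

Apply Lemma~\ref{l:stop} with $a=\log(n\ell^B/L)\le\frac32\log n\le CL/2$ and
\[
W=\sum_{i=1}^B\log U_{\tau_i}+\max\{a-I_X,0\}\cdot\one[X<B\ell].
\]
The last term is $O(\log n)$, and is nonzero with probability at most $2/\sqrt n$. So $\E W=O(B)$ by Lemma~\ref{l:U}. If $X<B\ell$, then $2^{a-I_X-W}\le1$. If $B\ell\le X<L$, then $2^{a-I_X-W}\le n/(LZ_X)$ by \eqref{e:Z}. By \eqref{e:cyc}, $\E[2^{a-I_X-W};X<L]\le3$. We conclude that $C\,\E X\ge a-O(B)$, which is the claim.
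\end{proof}

Inequality \eqref{e:Z} expresses that rare transitions can be located from noisy observations and so contribute nearly their full entropy. See \citet{PQ} for this phenomenon in hidden Markov chains.

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
A drifting target on a path with $n'$ vertices, with all out-degrees in $G'$ equal to $\Delta'$ and no loops, offers $(n',\Delta',\dots,\Delta')$ choices. By concavity,
\[
\sum_{i=0}^B\log\log2N_i\le(B+1)\log\Big(1+\frac K{B+1}\Big)\le2B\log\lambda.
\]
Thus \eqref{e:long} and Theorem~\ref{t:main} prove (a).

For (b), let $T=K/C+B\log(R/B)/D$. As $R/B\to\infty$, we have $B\log\lambda=o(T)$ uniformly, because $\log(2+y)=o(y+\log(R/B))$ uniformly in $y\ge0$. Theorem~\ref{t:main} gives $M^*\le\min\{R,(1+o(1))T\}$. If $R\ge c_0(K+B)$, the matching bound follows from (a). Otherwise $K=\Omega(R)$, while $B\log(R/B)$ and $\sqrt{BR}$ are $o(R)$, and it follows from \eqref{e:short}. Replacing $B\log(R/B)$ by $R\,H(B/R)$ changes $T$ by $O(B)=o(T)$.

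In (c), $K=\log n'+O(B)$, and the upper bound is Theorem~\ref{t:main}. Inequality \eqref{e:long} matches the first entry of the maximum. For the second, let $n$ be the largest even integer not exceeding $n'$. If $B>\frac12\log n$, this entry is $O(1)$ and is absorbed in the error. Otherwise use Theorem~\ref{t:cycle}, adding an unused duplicate state if $n'$ is odd.
\end{proof}

\section{Efficient algorithm for shifting targets}\label{s:shift}

The transition graph of \citet{GMR} for the Shifting Target model has $k\binom nk$ states. We avoid it by mixing past posteriors \citep{BW}. We use the two-vector update of \citet{RH}, and a potential modeled on the sleeping specialists of \citet{KAW}. In prediction with expert advice, these methods pay about twice for the times of the switches. Here the doubling affects only moves made during searches, so it is confined to a lower-order term.

Assume $2\le k\le\min\{n,B+1\}$; the target cannot visit more concepts than that. In this section let
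\[
K=k\log n+(B+1-k)\log k,
\]
and define the parameters by \eqref{e:param}. Keep two distributions $\mu$ and $\omega$ on $V$, both initially uniform. Run Algorithm~\ref{a:main} with $V'=V$, omit $\nu$, and replace the updates at the ends of stages by the following simultaneous assignments:
\begin{align*}
\text{search:}\quad&\mu\gets(1-\beta)\tilde\mu+\beta\omega,
&&\omega\gets\Big(1-\frac\beta k\Big)\omega+\frac\beta k\tilde\mu;\\
\text{hold:}\quad&\mu\gets3\mu\one_{V\setminus\{q\}}+\frac{3m-2}2(\mu+\omega),
&&\omega\gets\Big(1-\frac1{3k}\Big)\omega+\frac1{3k}\mu.
\end{align*}
Both vectors remain positive probability distributions.

\begin{theorem}\label{t:shift}
In the Shifting Target model, given the distances in $G$, this algorithm uses $O(n^2)$ arithmetic operations per round and working space $O(n)$. It satisfies
\[
\E M\le\frac KC+B\max\Big\{\frac{\log(R/B)}D,\ \frac{2\log(2+K/B)}C\Big\}+O(B).
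\]
\end{theorem}
\begin{proof}
Fix a run and a set $A$ of $k$ concepts containing all its targets. With $t$ the current target, let
\[
\Pi=\mu(t)\prod_{v\in A\setminus\{t\}}\omega(v),\qquad\Phi=-\log\Pi.
\]
We verify the hypotheses of Lemma~\ref{l:account} with $\gamma=\log k$ and $b=2$. They concern individual runs, so $A$ may depend on the run. Initially $\Phi=k\log n$. The inequality of arithmetic and geometric means gives $\Phi\ge(k-1)\log(k-1)\ge(k-1)\log k-2$ at all times. So the total decrease is at most $K-B\gamma+2$.

In a search without a move, $\Pi$ is multiplied by at least
\[
2^g(1-\beta)(1-\beta/k)^k\ge2^g(1-\beta)^2=2^{g-\eta}.
\]
If the target moves from $t$ to $t'$, the new $\mu(t')$ is at least $\beta\omega(t')$ and the new $\omega(t)$ is at least $\beta\tilde\mu(t)/k$. So $\Pi$ is multiplied by at least $2^g(1-\beta)\beta^2/k$. This proves \eqref{e:search}.

In a hold, $(3m-2)/2>1/8$. The $\omega$-factors that appear in $\Pi$ both before and after the hold are together multiplied by at least $(1-\frac1{3k})^k\ge2/3$. If the target is the same vertex $t$ before and after, then $\Pi$ is multiplied by at least $3\cdot\frac23=2$ when $t\ne q$, and by at least $\frac18\cdot\frac23>2^{-4}$ when $t=q$. If the target is different afterwards, then $\Pi$ is multiplied by at least $\frac18\cdot\frac1{3k}\cdot\frac23>2^{-6}/k$. This proves \eqref{e:hold}.

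The median takes $O(n^2)$ operations, and the updates take $O(n)$.
\end{proof}

\begin{corollary}
Parts (a) and (b) of Theorem~\ref{t:minimax} hold for the minimax number of mistakes in the Shifting Target model, with $K=k\log n+(B+1-k)\log k$. The polynomial-time algorithm above attains both bounds.
\end{corollary}
\begin{proof}
Let the first $k$ targets be distinct, and let every later move return to one of them. This offers $N_i=n-i$ choices for $i<k$ and $N_i=k-1$ choices for $k\le i\le B$. Since $n!/(n-k)!\ge(n/e)^k$ and $k\le B+1$, we have $K-O(B)\le\sum_i\log N_i\le K$. The proofs of (a) and (b) now apply with Theorem~\ref{t:shift} in place of Theorem~\ref{t:main}.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{s:app}

\subsection{Proof of Lemma~\ref{l:stop}}
\begin{proof}
By Wald's identity,
\[
a-\theta\,\E X=\E[a-I_X;X<L]+\E[a-I_L;X=L].
\]
Since $y\le2^y$ for all real $y$, we have $a-I_X\le W+2^{a-I_X-W}$, which bounds the first term. For the second, use $y-\delta\le y^2/(4\delta)$ with $y=\theta L-I_L$ and $\delta=\theta L-a>0$, and note that $\E y^2=vL$.
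\end{proof}

\subsection{Proof of Lemma~\ref{l:U}}
\begin{proof}
The $\psi_r$ are independent, and $\kappa:=\E\sqrt{\psi_r}=2\sqrt{p(1-p)}<1$. The square root is subadditive, so
\[
\E\sqrt{U_j}\le1+2\sum_{i\ge1}\kappa^i=\frac{1+\kappa}{1-\kappa}.
\]
Jensen's inequality gives $\E\log U_j\le2\log\frac{1+\kappa}{1-\kappa}$.
\end{proof}

\end{document}
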